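# Worst-case rates of a viscosity method with oscillating weights for k-strict pseudo-contractive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the residual $\|x_N-Tx_N\|$ of the method $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nTx_n$, where $T$ is $k$-strict pseudo-contractive, $f$ is $\rho$-contractive, and the weights $\beta_n$ vary in a nondegenerate interval $[a,b]\subset(k,1)$. We show that no choice of $\alpha_n\in[0,1-b]$ gives a worst-case rate better than $N^{-1/2}$. Next let $\alpha_n=\kappa/(n+d)<1-b$ with $\kappa(1-\rho)>1$, and suppose that the centered sums of $\beta_n$ and $\beta_n^2$ over $h$ consecutive indices are $O(h^\theta)$ and $O(h^{2\theta})$. We prove that the worst-case residual has exact order $N^{-1+\theta/2}$ for $0<\theta\le1$, and $\sqrt{\log N}/N$ for $\theta=0$. The logarithm does not occur when $T$ is affine on the whole space and $f$ is constant.

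Key Words: Strict pseudo-contractive mapping, viscosity method, asymptotic regularity, lower bound, Hilbert space.

Mathematics Subject Classification: 47H09, 47J25, 65J15

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $Fix(T)$ is the fixed point set of $T:C\to C$. Following Browder and Petryshyn [2], we call $T$ *$k$-strict pseudo-contractive*, where $0\le k<1$, if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\quad\text{for all }x,y\in C.\tag{1.1}$$

In terms of $B=(1-k)(I-T)$, this reads

$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2,\tag{1.2}$$

or equivalently, $I-B$ is nonexpansive. A mapping $f:C\to C$ is *$\rho$-contractive* if it is $\rho$-Lipschitz with $0\le\rho<1$.

Building on the methods of Halpern [6] and Moudafi [9], Yao, Liou and Kang [15] considered the iteration

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nTx_n,\qquad\gamma_n=1-\alpha_n-\beta_n\ge0.\tag{1.3}$$

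Their Theorem 3.2 gives strong convergence to a fixed point of $T$, if there is one, under the conditions

(C1) $\alpha_n\to0$; (C2) $\sum_n\alpha_n=\infty$; (C3) $\beta_n\in[a,b]\subset(k,1)$.

Thanks to a lemma of Suzuki (see [14]), no relation between consecutive parameters is required. The theorem gives no rate.

For regular parameters the rate is well understood. Sabach and Shtern [13] obtained $\|x_N-Tx_N\|=O(1/N)$ for the viscosity method with suitable $\alpha_n$ of order $1/n$. This covers (1.3) with $\beta_n=(1-\alpha_n)\beta$ and $k\le\beta<1$. For Halpern's method, Lieder [8] found the sharp constant, and Park and Ryu [11] proved a matching complexity lower bound. Rates for more general schemes, under further hypotheses on the parameters, are given in [3, 4].

The $O(1/N)$ arguments known to us compare consecutive steps and need $|\beta_{n+1}-\beta_n|$ to be small. For arbitrary weights and $\alpha_n=O(1/n)$, one can regard (1.3) as an inexact Mann iteration and deduce $O(N^{-1/2})$ from the estimate of Bravo, Cominetti and Pavez-Signé [1].

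Our aim is to determine what the freedom in (C3) costs. First, we show that for $a<b$ the order $N^{-1/2}$ cannot be improved by any choice of $\alpha_n\in[0,1-b]$. Secondly, we take

$$\alpha_n=\frac{\kappa}{n+d},\qquad\kappa(1-\rho)>1,\qquad d>\frac{\kappa}{1-b},\tag{1.4}$$

and measure the irregularity of the weights by the following condition, where $0\le\theta\le1$ and $K\ge1$:

(C4) there are $\mu_1\in[a,b]$ and $\mu_2\in[0,1]$ such that, for all $n\ge0$ and $h\ge1$,

$$\Big|\sum_{j=n}^{n+h-1}(\beta_j-\mu_1)\Big|\le Kh^{\theta},\qquad\Big|\sum_{j=n}^{n+h-1}(\beta_j^2-\mu_2)\Big|\le Kh^{2\theta}.$$

For $\theta=1$ this is no restriction. The second inequality is automatic for $\theta\ge1/2$, and for two-valued weights it follows from the first after doubling $K$. The case $\theta=0$ includes periodic, Sturmian and Thue–Morse weights.

We prove that under (1.4), (C3) and (C4), with $a<b$, the worst-case residual has exact order $\Omega_N/N$, where

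$$\Omega_N=N^{\theta/2}\quad(0<\theta\le1),\qquad\Omega_N=\sqrt{\log N}\quad(\theta=0).$$

For $\theta>0$ this order is attained by linear mappings of the plane. For $\theta=0$ and constant $f$, affine mappings of $H$ keep the rate $O(1/N)$, and we construct a nonlinear mapping that attains the logarithm.

Two ingredients of our examples are familiar: slow rotations as extremal mappings (see, e.g., [5]), and the extension of a mapping from a finite orbit (see, e.g., [12]).

## 2. Preliminaries

We fix $0\le k<a<b<1$ and assume (C3). Except in Theorem 3.3, we also assume (1.4).

The letters $c$ and $M$ denote positive constants that may change from line to line and depend only on $k,a,b,\rho,\kappa,d,\theta,K$. The same convention applies to $O(\cdot)$, to $o(1)$ and to the word "large". Complex Hilbert spaces are regarded as real ones by taking the real part of the inner product.

Put $\lambda_n=(1-\alpha_n-\beta_n)/(1-k)$ and $\Lambda=(1-a)/(1-k)<1$. Then $c\le\lambda_n\le(1-\alpha_n)\Lambda$, and (1.3) becomes

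$$x_{n+1}=x_n-\lambda_nBx_n+\alpha_n(f(x_n)-x_n).\tag{2.1}$$

The first lemma is Kirszbraun's extension theorem applied to $I-B$. The second is von Neumann's inequality.

**Lemma 2.1.** ([7]) *A mapping $B$ from a subset of $H$ into $H$ that satisfies* (1.2) *has an extension to $H$ that satisfies* (1.2). *For this extension, $T=I-B/(1-k)$ is $k$-strict pseudo-contractive.*

**Lemma 2.2.** ([10]) *If $B:H\to H$ is linear and $\|I-B\|\le1$, then $\|p(B)\|\le\max_{|1-z|\le1}|p(z)|$ for every real polynomial $p$, where $z$ is complex.*

**Lemma 2.3.** (a) ([15]) *Let $q\in Fix(T)$ and*

$$D=\max\{\|x_0-q\|,\ \|f(q)-q\|/(1-\rho)\}.\tag{2.2}$$

*Then $\|x_n-q\|\le D$ and $\|f(x_n)-q\|\le D$ for all $n$.*

(b) *If $z\in\mathbb C$ and $|1-z|\le1$, then $|1-\alpha_n-\lambda_nz|\le1-\alpha_n-c|z|^2$.*

**Proof.** (a) The mapping $S_n=I-\frac{\lambda_n}{1-\alpha_n}B$ is nonexpansive and fixes $q$, and $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_nx_n$. The claim follows by induction.

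(b) Since $2\operatorname{Re}z\ge|z|^2$, we have $|1-\alpha_n-\lambda_nz|^2\le(1-\alpha_n)^2-\lambda_n(1-\alpha_n-\lambda_n)|z|^2$. The coefficient of $|z|^2$ is bounded away from zero. ∎

The next lemma shows that merely reordering the weights can excite a slow rotation. For large $h$ we write

$$z(h)=\frac ih+\frac3{h^2},$$

so that $\operatorname{Re}z(h)\ge|z(h)|^2$. Taking real parts, we see that

$$|1-\alpha_n-\lambda_nz(h)|\ge1-Mh^{-2}\qquad(n\ge N/2,\ h^2\le N).\tag{2.3}$$

**Lemma 2.4.** *Let $h$ be large, $h^2\le N$, and $a\le\beta'<\beta''\le b$. Let $\mathcal I\subset[N/2,N)$ consist of between $h^2/4$ and $h^2$ consecutive indices, split into blocks of length $2w$, where $w\le h/10$ is a positive integer. A* filling *assigns to each block either $w$ weights $\beta'$ followed by $w$ weights $\beta''$, or the reverse. Consider*

$$\xi_{n+1}=(1-\alpha_n-\lambda_nz(h))\xi_n+\alpha_nu,\qquad n\in\mathcal I,$$

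*with $u\in\mathbb C$, $1/2\le|u|\le2$, and a given initial value of modulus at most $2$. Then there are two fillings whose final values differ by at least*

$$\frac{wh}N\Big(c(\beta''-\beta')-\frac{Mh}N\Big).$$

**Proof.** By Lemma 2.3(b), $|\xi_n|\le2$ throughout. Replace $\alpha_n$, also inside $\lambda_n$, by its value $\alpha$ at the start of the block. This causes an error $O(w/N^2)$ in each step. All multipliers have modulus at most one, so the final value changes by $O(wh^2/N^2)$.

Each block now has only two multipliers $p_1,p_2$, and $|p_1-p_2|\ge(\beta''-\beta')/h$. Put $s_l=1+p_l+\dots+p_l^{w-1}$. Since $|1-p_l|\le2/h$, we have $|s_l|\ge w/2$.

The two orders give affine maps with the same linear part $p_1^wp_2^w$. Their constant terms differ by

$$\alpha u\,[(p_2^ws_1+s_2)-(p_1^ws_2+s_1)]=\alpha u\,s_1s_2(p_2-p_1).$$

By (2.3), the product of all later multipliers has modulus at least $c$. Hence the final value is a constant plus $\sum_{j\in S}\delta_j$, where $S$ is the set of reversed blocks and $|\delta_j|\ge c(\beta''-\beta')w^2/(hN)$.

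One of $\sum|\operatorname{Re}\delta_j|$ and $\sum|\operatorname{Im}\delta_j|$ is at least $\frac12\sum|\delta_j|$. Take for $S$ first the blocks where that part of $\delta_j$ is positive, and then those where it is negative. Since there are at least $h^2/(8w)$ blocks, the claim follows. ∎

## 3. Main Results

### 3.1. Upper bounds for strict pseudo-contractive mappings

We work with the following form of the method.

**Algorithm 3.1.** *Let $T:C\to C$ be $k$-strict pseudo-contractive with a fixed point $q$, and let $f:C\to C$ be $\rho$-contractive. Let $\{\alpha_n\}$ be given by* (1.4), *and let $\{\beta_n\}$ satisfy* (C3) *and* (C4). *Starting from $x_0\in C$, generate $\{x_n\}$ by* (1.3).

**Theorem 3.1.** *With $D$ as in* (2.2), *the sequence of Algorithm* 3.1 *satisfies*

$$\|x_N-Tx_N\|\le MD\,\frac{\Omega_N}N\quad\text{for all }N\ge2.$$

**Proof.** We average the residual over windows of length $h$ and show that doubling $h$ decreases the largest squared average only slightly.

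By scaling, assume $D\le1$. If $\theta=1$, we may and do take $\mu_1=b$. Put

$$\lambda=\frac{1-\mu_1}{1-k},\qquad v_n=f(x_n)-x_n,\qquad g_n=Bx_n-\frac{\alpha_n}\lambda v_n,\qquad\tau_n=\sum_{j<n}\lambda_j.$$

Then $\|v_n\|\le2$, $\|g_n\|\le M$, $(1-o(1))\lambda n\le\tau_n\le n$, and

$$x_{n+1}=x_n-\lambda_ng_n+(1-\lambda_n/\lambda)\alpha_nv_n.\tag{3.1}$$

It suffices to prove $\tau_{N+1}\|g_N\|\le M\Omega_N$. Since $\Omega_N$ increases, we need only consider large $N$ for which $\tau_{n+1}\|g_n\|\le\tau_{N+1}\|g_N\|$ for all $n\le N$. Fix such an $N$, and write $R=\|g_N\|$ and $t_*=\tau_{N+1}$.

For $t\in[\tau_n,\tau_{n+1})$ set $n(t)=n$, $g(t)=g_n$ and $s(t)=t-\tau_n$. Then

$$\|g(t)\|\le Rt_*/t\qquad(0<t<t_*).\tag{3.2}$$

Fix $2<p<p_1<p_2<2\kappa(1-\rho)$ and $\varepsilon\in(0,1/2)$ with $\varepsilon^{p-2}\le1/16$. All times used below lie in $[\varepsilon t_*/2,t_*]$. On this range $\|g\|\le MR$ and the indices are at least $cN$.

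*Step 1. Inequalities for pairs of iterates.* Let $m<n$ be such indices with $n-m\le M\sqrt N$. We have

$$g_n-g_m=Bx_n-Bx_m-\frac{\alpha_n}\lambda(v_n-v_m)+O(N^{-3/2}).$$

Also $-\langle v_n-v_m,x_n-x_m\rangle\ge(1-\rho)\|x_n-x_m\|^2$ and $\alpha_n/\lambda\ge(\kappa-o(1))/\tau_n$. Since $(1+\Lambda)/4<1/2$, (1.2) and Young's inequality give

$$\langle g_n-g_m,x_n-x_m\rangle\ge\frac{1+\Lambda}4\|g_n-g_m\|^2+\frac{p_2}{2\tau_n}\|x_n-x_m\|^2-\frac M{N^2}.\tag{3.3}$$

Apply this to consecutive indices, using $x_{n+1}-x_n=-\lambda_ng_n+O(1/N)$ and $\lambda_n\le\Lambda$. We obtain

$$\|g_{n+1}\|^2+c\|g_{n+1}-g_n\|^2\le\|g_n\|^2+MN^{-2}.\tag{3.4}$$

In particular, the total variation of $\|g\|^2$ on a time interval of length at most $h^2$, where $h\ge1$, is at most $M(R^2+h^2N^{-2})$.

*Step 2. An energy inequality for averages.* Let $h\le\sqrt N$ be a positive integer and let $t\in[\varepsilon t_*,t_*]$. Write

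$$V_h(t)=\frac1h\int_{t-h}^tg,\qquad\tilde g(t)=g(t-h),\qquad\tilde s(t)=s(t-h).$$

With $n=n(t)$ and $m=n(t-h)$, summation of (3.1) gives

$$x_n-x_m=-hV_h+sg-\tilde s\tilde g+e,\qquad e=\sum_{j=m}^{n-1}(1-\lambda_j/\lambda)\alpha_jv_j.\tag{3.5}$$

By (C4), the partial sums of $1-\lambda_j/\lambda$ in this range are $O(h^\theta)$. The vectors $\alpha_jv_j$ are $O(1/N)$, and by (3.1) their consecutive differences are $O(N^{-2}+R/N)$. Summation by parts therefore yields

$$\|e\|\le M(h^\theta+h^2R)/N.$$

Almost everywhere, $h^2\frac d{dt}\|V_h\|^2=2\langle g-\tilde g,hV_h\rangle$. Substitute for $hV_h$ from (3.5), and use (3.3) together with

$$2\langle g-\tilde g,sg-\tilde s\tilde g\rangle=(s+\tilde s)\|g-\tilde g\|^2+(s-\tilde s)(\|g\|^2-\|\tilde g\|^2),$$

$$p_2\|x_n-x_m\|^2\ge p_1h^2\|V_h\|^2-M(R^2+\|e\|^2).$$

It follows that the function

$$F=\frac d{dt}\|V_h\|^2+\frac{p_1}t\|V_h\|^2+\frac{1-\Lambda}{4h^2}\|g-\tilde g\|^2$$

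satisfies

$$h^2F\le(s+\tilde s-\Lambda)\|g-\tilde g\|^2+(s-\tilde s)(\|g\|^2-\|\tilde g\|^2)+M\Big(\|e\|^2+\frac1{N^2}+\frac{R^2}N\Big).\tag{3.6}$$

We integrate (3.6) over an interval $[t_1,t_2]\subset[\varepsilon t_*,t_*]$ of length at most $h^2$.

For the first term, consider a maximal interval on which $n(t)$ and $n(t-h)$ are both constant, and let $\ell$ be its length. One of $s,\tilde s$ starts there at $0$, and the other starts at some $s_0$ with $s_0+\ell\le\Lambda$. The mean of $s+\tilde s$ is thus $s_0+\ell\le\Lambda$, while $g-\tilde g$ is constant. So only the two incomplete intervals at the ends can contribute positively, and they contribute $O(R^2)$.

For the second term, note that $s-\tilde s$ is the derivative of

$$\Sigma(t)=\int_{t-h}^t(s-\bar s),\qquad\bar s=\frac{1-2\mu_1+\mu_2}{2(1-k)(1-\mu_1)}.$$

The integral of $s-\bar s$ over $[\tau_j,\tau_{j+1}]$ is $\lambda_j^2/2-\bar s\lambda_j$. Up to $O(1/N)$, this is a fixed linear combination of $\beta_j-\mu_1$ and $\beta_j^2-\mu_2$. Hence $|\Sigma|\le M\min\{h,h^{2\theta}\}$ by (C4). Integration by parts and Step 1 bound the contribution of this term by $M(hR^2+h^{2+2\theta}N^{-2})$.

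Altogether,

$$\int_{t_1}^{t_2}F\le E_h:=M\Big(\frac{h^{2\theta}}{N^2}+\frac{R^2}h+\frac{h^4R^2}{N^2}\Big).$$

Let $\phi(t)=(t/t_*)^p$ and $U_h=\phi\|V_h\|^2$. Since $\phi$ increases and $\varepsilon^p\le\phi\le1$,

$$\int_{t_1}^{t_2}\phi F=\phi(t_1)\int_{t_1}^{t_2}F+\int_{t_1}^{t_2}\phi'(y)\Big(\int_y^{t_2}F\Big)dy\le E_h.$$

Because $p_1>p$, this gives

$$U_h(t_2)+c\int_{t_1}^{t_2}\Big(\frac{U_h}N+\frac{\|g-\tilde g\|^2}{h^2}\Big)\le U_h(t_1)+E_h.\tag{3.7}$$

*Step 3. Passing from $h$ to $2h$.* Let $W_h$ be the maximum of $U_h$ on $[\varepsilon t_*,t_*]$, attained at $t_2$. We claim that, for $h\le\sqrt N/2$,

$$W_h\le\frac{R^2}4+\frac{MN}{h^2}E_h,\qquad W_h\le\max\Big\{\frac{R^2}4,W_{2h}\Big\}+ME_h.\tag{3.8}$$

By (3.2), $U_h(\varepsilon t_*)\le4\varepsilon^{p-2}R^2\le R^2/4$. So if $t_2\le\varepsilon t_*+h^2$, both claims follow from (3.7).

Otherwise, (3.7) shows that on $\mathcal J=[t_2-h^2,t_2]$

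$$U_h\ge W_h-E_h,\qquad\int_{\mathcal J}\Big(\frac{U_h}N+\frac{\|g-\tilde g\|^2}{h^2}\Big)\le ME_h.$$

The first claim follows at once. For the second, split $\mathcal J$ into $h$ intervals of length $h$. For one of them, say $[t-h,t]$,

$$\|V_h(t)-V_h(t-h)\|^2\le\frac1h\int_{t-h}^t\|g-\tilde g\|^2\le ME_h.$$

Since $V_{2h}(t)=\frac12(V_h(t)+V_h(t-h))$, the parallelogram law gives

$$W_{2h}\ge U_{2h}(t)\ge\tfrac12\big(U_h(t)+U_h(t-h)\big)-ME_h\ge W_h-ME_h.$$

This proves (3.8).

*Step 4. Conclusion.* Let $h_0$ be a power of two and let $\eta\in(0,1/2)$. Let $h_1$ be the power of two with $h_1\le\eta\sqrt N<2h_1$. Use the second inequality of (3.8) for $h=h_0,2h_0,\dots,h_1/2$, and the first for $h=h_1$. The sum of $h^{2\theta}$ over these values is $O(\Omega_N^2)$, so

$$W_{h_0}\le R^2\Big(\frac14+\frac M{h_0}+M\eta^2+\frac M{\eta^3\sqrt N}\Big)+\frac{M\Omega_N^2}{\eta^2N^2},$$

with $M$ independent of $h_0$ and $\eta$. Fix $h_0$ and $\eta$ so that the bracket is at most $1/2$ for large $N$.

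Finally, sum (3.4) over the $O(1)$ steps in $[t_*-h_0,t_*)$ and use (3.2). This gives $\|g(t)-g_N\|\le M(RN^{-1/2}+N^{-1})$ on that interval. Hence

$$(1-o(1))R-\frac MN\le\|V_{h_0}(t_*)\|\le\sqrt{W_{h_0}}\le\frac R{\sqrt2}+\frac{M\Omega_N}N.$$

Therefore $R\le M\Omega_N/N$, as required. ∎

For affine mappings and constant $f$, the logarithm can be removed.

**Theorem 3.2.** *In Algorithm* 3.1, *let $\theta=0$, let $C=H$, let $T$ be affine, and let $f\equiv u$. Then $\|x_N-Tx_N\|\le MD/N$ for all $N\ge1$.*

**Proof.** We may assume $q=0$, so that $B$ is linear. Then $Bx_N$ is a polynomial in $B$ applied to $x_0$ plus another applied to $u$. By Lemma 2.2, it is enough to treat the case where $B$ is multiplication by $z\in\mathbb C$ with $|1-z|\le1$, and $|x_0|,|u|\le1$.

Let $\lambda$ be as above, and put

$$\sigma_n=\sum_{j<n}\frac{\beta_j-\mu_1}{1-k}=O(1),\qquad r_n=zx_n-\frac{\alpha_nu}\lambda(1+z\sigma_n).$$

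We have $\lambda-\lambda_n=\sigma_{n+1}-\sigma_n+O(\alpha_n)$, so the terms of order $\alpha_nz$ cancel on substitution in (2.1). With Lemma 2.3(b), we get

$$|r_{n+1}|\le(1-\alpha_n-c|z|^2)|r_n|+M\alpha_n(\alpha_n+|z|^2).$$

Since $\alpha_{n+1}\ge\alpha_n(1-\alpha_n/\kappa)$ and $\kappa>1$, induction gives $|r_n|\le M\alpha_n$. Hence $|zx_n|\le M\alpha_n$. ∎

### 3.2. Lower bounds for strict pseudo-contractive mappings

In all our examples $C=H$ and $f\equiv x_0$. They therefore also apply to the fixed-anchor method of [15, Corollary 3.2].

We begin with arbitrary $\alpha_n$. The restriction $\alpha_n\le1-b$ only ensures that every weight in $[a,b]$ is admissible in (1.3).

**Theorem 3.3.** *Let $N\ge1$, and let $\alpha_0,\dots,\alpha_{N-1}\in[0,1-b]$ be arbitrary. There are a linear $k$-strict pseudo-contractive mapping $T$ of $\mathbb R^2$, a unit vector $x_0$ and weights $\beta_n\in[a,b]$ such that* (1.3) *with $f\equiv x_0$ gives*

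$$\|x_N-Tx_N\|\ge\frac{(b-a)^{3/2}}{64(1-k)\sqrt N}.$$

**Proof.** Put $\eta=(b-a)/4$ and $\omega=\sqrt{\eta/N}$. On $\mathbb C$, let $I-B$ be multiplication by $e^{i\omega}$, and let $x_0=1$. Then

$$x_{n+1}=\alpha_n+(1-\alpha_n)m_nx_n,\qquad m_n=1-t_n+t_ne^{i\omega},\qquad t_n=\frac{\lambda_n}{1-\alpha_n}.$$

Thus $x_N=\sum_{j=0}^N\pi_j\prod_{n=j}^{N-1}m_n$, where the $\pi_j\ge0$ have sum one and do not depend on the weights.

As $\beta_n$ runs through $[a,b]$, the number $t_n$ runs through a subinterval of $[0,1]$ of length at least $b-a$. The derivative of $\arg m_n$ with respect to $t_n$ is $\sin\omega/|m_n|^2\ge\omega/2$. Hence there is $\omega_n\in[0,\omega]$ such that $\arg m_n$ can take any value in $[(1-\eta)\omega_n,(1+\eta)\omega_n]$.

For $\psi\in[0,2\pi]$, set $\psi_n=\psi+\sum_{j<n}\omega_j$ and $\phi_n=\psi_n-\eta\sin\psi_n$. We can then choose the weights so that $\arg m_n=\phi_{n+1}-\phi_n$. Since $1-\omega^2/8\le|m_n|\le1$,

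$$|x_N|\ge\sum_j\pi_j\cos\phi_j-\eta/8.$$

By Taylor's formula, $\cos\phi_j\ge\cos\psi_j+\eta\sin^2\psi_j-\eta^2/2$. The mean of the right side over $\psi$ is at least $3\eta/8$. So $|x_N|\ge\eta/4$ for some $\psi$. The result follows from $|Bx_N|\ge\omega|x_N|/2$. ∎

We now return to (1.4) and show that Theorem 3.1 is sharp for $\theta>0$.

**Theorem 3.4.** *Let $0<\theta\le1$.*

(a) *For every large $N$ there is an instance of Algorithm* 3.1 *in $\mathbb R^2$, with $T$ linear, $f\equiv x_0$ and $\|x_0\|=1$, such that $\|x_N-Tx_N\|\ge cN^{-1+\theta/2}$.*

(b) *There is a single instance in $\ell^2$, with $T$ linear and $f\equiv x_0$, such that $\|x_N-Tx_N\|\ge cN^{-1+\theta/2}/\log N$ for all large $N$ of the form $4^m$.*

**Proof.** (a) Put $h=\sqrt{N/2}$ and $w=\lfloor h/10\rfloor$. Let $\mathcal I_N$ consist of the last $2w\lfloor h^2/(2w)\rfloor$ indices before $N$. Let $\bar\beta=(a+b)/2$, let $\delta>0$ be a small constant, and set

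$$\beta'=\bar\beta-\delta h^{\theta-1},\qquad\beta''=\bar\beta+\delta h^{\theta-1}.$$

Take $\beta_n=\bar\beta$ outside $\mathcal I_N$. Let $B$ be multiplication by $z(h)$ on $\mathbb C$, and let $x_0=1$. Then $|x_n|\le1$ for any weights. By Lemma 2.4, some filling of $\mathcal I_N$ gives

$$|Bx_N|\ge\frac{w}{2N}\Big(c\delta h^{\theta-1}-\frac{Mh}N\Big)\ge cN^{-1+\theta/2}.$$

To verify (C4), consider $\ell$ consecutive indices. At most two incomplete blocks contribute to $\sum(\beta_n-\bar\beta)$, each by at most $\delta h^{\theta-1}\min\{\ell,h\}\le\delta\ell^\theta$. Also $(\beta_n-\bar\beta)^2\le2\delta^2(n+1)^{\theta-1}$, so $\sum(\beta_n-\bar\beta)^2\le2\delta^2\ell^\theta/\theta$. For small $\delta$, conditions (C3) and (C4) therefore hold with $\mu_1=\bar\beta$ and $\mu_2=\bar\beta^2$.

(b) The sets $\mathcal I_{4^m}$ are disjoint, and the use of Lemma 2.4 in (a) is valid whatever the earlier weights are. So we can fill these sets successively for all large $m$, keeping $\beta_n=\bar\beta$ elsewhere. The verification of (C4) is unchanged. Take the direct sum of the planar mappings, and let the $m$-th coordinate of $x_0$ be $1/m$. ∎

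For $\theta=0$ and constant $f$, Theorem 3.2 shows that a matching example must be nonlinear.

**Theorem 3.5.** *Let $\theta=0$. There are $\beta'<\beta''$ in $[a,b]$ with the following property. For every large $N$ there is an instance of Algorithm* 3.1 *in dimension $O(\log N)$, with $f\equiv x_0\ne q$ and each pair $(\beta_{2m},\beta_{2m+1})$ equal to $(\beta',\beta'')$ or $(\beta'',\beta')$, such that*

$$\|x_N-Tx_N\|\ge c\,\|x_0-q\|\frac{\sqrt{\log N}}N.$$

**Proof.** We excite one coordinate at about $\log N$ frequencies in turn, and each time move the result to a fresh coordinate. One additional real coordinate makes this process the orbit of a single mapping.

Choose $\beta'<\beta''$ close together and $\eta\in(0,1/2)$ small, so that $\lambda'=(1-\beta')/(1-k)$ and $\lambda''=(1-\beta'')/(1-k)$ satisfy

$$(1-\eta)\lambda''>\frac\kappa{\kappa+1}\lambda'.\tag{3.9}$$

Any weights of the stated form satisfy (C4) with $\theta=0$ and $K=1$.

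*Step 1. The construction.* Put

$$J=\lfloor\tfrac1{100}\log_2N\rfloor,\qquad P=2^{10J},\qquad Q=2^{11J},\qquad h_j=2^{-j}Q\quad(1\le j\le J).$$

Then $P\le h_j\le Q$, $Q^4\le P^5$ and $Q^9\le N$. Let $z_0=1/2$ and $z_j=z(h_j)$ for $j\ge1$.

Starting at an even index $n_0$, we run stages $j=1,\dots,J$. Stage $j$ consists of a *tuning*, a *pumping* and a *storing* phase, in this order, each of $h_j^2$ steps. Choose $n_0$ so that the last stage ends at $N-1$ or $N$. Then $N-n_0\le Q^2$. Outside the pumping phases, every pair of weights is $(\beta',\beta'')$.

On $\mathbb C^{J+1}$, with orthonormal basis $e_0,\dots,e_J$, define

$$L_n=\operatorname{diag}(\zeta_n,z_1,\dots,z_J)+\chi_n(e_0e_j^*-e_je_0^*),$$

where $j$ is the current stage, and $\zeta_n$ and $\chi_n$ are as follows.

- For $n\le n_0$, $\zeta_n=z_0$. It moves linearly from $z_{j-1}$ to $z_j$ during the $j$-th tuning phase, and is otherwise constant.
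- Outside the storing phases, $\chi_n=0$. On the $j$-th storing phase it is a symmetric tent function, zero at both ends, with $\sum\lambda_n\chi_n=\pi/2$. There $\chi_n=O(h_j^{-2})$ and $\chi_{n+1}-\chi_n=O(h_j^{-4})$.

Each $L_n$ is normal, since $\zeta_n=z_j$ whenever $\chi_n\ne0$. Its eigenvalues lie in the disc $\{z:\operatorname{Re}z\ge|z|^2+Q^{-2}\}$. Consequently

$$\langle L_n\xi,\xi\rangle\ge\|L_n\xi\|^2+Q^{-2}\|\xi\|^2,\tag{3.10}$$

and $G_n=(1-\alpha_n)I-\lambda_nL_n$ has norm at most one.

Let $A\ge1$ be a constant to be fixed in Step 3. Until then, all constants are independent of $A$. Put

$$\sigma=\frac{2\alpha_N}{\lambda'+\lambda''},\qquad\varphi_n=\frac AN\Big(1-\frac{\eta\max\{n-n_0,0\}}{Q^2}\Big).$$

In $H=\mathbb C^{J+1}\times\mathbb R$, define $x_n=(\xi_n,y_n)$ for $n\le N$ by $x_0=(e_0,0)$ and

$$\xi_{n+1}=G_n\xi_n+(\alpha_n-\lambda_n\sigma)e_0,\qquad y_{n+1}=(1-\alpha_n)y_n+\lambda_n\varphi_n.$$

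This is exactly (2.1) with $f\equiv x_0$, provided that

$$Bx_n=(L_n\xi_n+\sigma e_0,\,-\varphi_n),\qquad0\le n\le N.\tag{3.11}$$

*Step 2. The orbit.* Write $\xi_n^j$ for the coordinates of $\xi_n$. For $n\le n_0$ only $\xi_n^0$ is nonzero, and $|\xi^0_{n+1}|\le(1-c)|\xi_n^0|+M/(n+1)$. Hence $\|\xi_n\|\le M/(n+1)$ in this range.

For $n\ge n_0$, put $\varepsilon=\sigma(\lambda'-\lambda'')/2$. Then

$$\alpha_n-\lambda_n\sigma=\mp\varepsilon+O(N^{-1}Q^{-2}),\tag{3.12}$$

with the minus sign when $\beta_n=\beta'$. Let $\xi^*=\frac{\lambda''\varepsilon}{\lambda'+\lambda''}e_0$, which is $O(1/N)$. For a pair $(\beta_n,\beta_{n+1})=(\beta',\beta'')$, direct substitution gives

$$\xi_{n+2}-\xi^*=G_{n+1}G_n(\xi_n-\xi^*)+\lambda'(L_{n+1}-L_n)\xi^*+\lambda'\lambda''L_{n+1}L_n\xi^*+O(N^{-1}Q^{-2}).\tag{3.13}$$

In the first tuning phase, $\xi_n\in\mathbb Ce_0$. There the last three terms of (3.13) are $O((|\zeta_n|^2+Q^{-2})/N)$, and $G_n$ contracts $\mathbb Ce_0$ by the factor $1-c|\zeta_n|^2$. Therefore

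$$\|\xi_n\|\le M/N\quad\text{in the first tuning phase.}\tag{3.14}$$

In every other tuning or storing phase, those three terms are $O(N^{-1}h_j^{-2})$. Their total effect over the phase is $O(1/N)$.

In the $j$-th pumping phase, (3.12) shows that a pair in either order gives $\xi_{n+2}=G_{n+1}G_n\xi_n+O(1/(Nh_j))$. This phase thus increases the norm by $O(h_j/N)$. Summing over all phases, we obtain

$$\|\xi_n\|\le MQ/N\qquad(n_0\le n\le N).\tag{3.15}$$

During the $j$-th pumping phase, $\xi_n^0+\sigma/z_j$ obeys the recursion of Lemma 2.4 with $h=h_j$, $w=1$ and $u=1+\sigma/z_j$. One of the two fillings provided by that lemma gives $|\xi_n^0|\ge ch_j/N$ at the end of the phase. We choose it.

The $j$-th storing phase starts with $\xi_n^j=0$. Put $p_n=1-\alpha_n-\lambda_nz_j=1+O(1/h_j)$. On the span of $e_0$ and $e_j$, the $G_n$ have common orthonormal eigenvectors, with eigenvalues

$$p_n\pm i\lambda_n\chi_n=p_n\exp\big(\pm i\lambda_n\chi_n+O(\chi_n/h_j)\big).$$

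Their product over the phase is therefore $(\prod p_n)(\mathcal R+O(1/h_j))$, where $\mathcal R$ is the quarter turn with $\mathcal Re_0=e_j$. By (2.3), $c\le|\prod p_n|\le1$.

From (3.13) and (3.15), at the end of this phase $|\xi_n^j|\ge ch_j/N$ and $|\xi_n^0|\le MQ/(PN)$. In the next tuning phase $L_n$ is diagonal, so (3.13) gives

$$|\xi_n^0|\le\frac{MQ}{PN}\quad\text{in every tuning phase.}\tag{3.16}$$

After stage $j$, at most $h_j^2+1$ steps remain, and each multiplies $\xi_n^j$ by $p_n$. Hence $|\xi_N^j|\ge ch_j/N$ for $1\le j\le J$. The vector (3.11) thus satisfies

$$\|Bx_N\|^2\ge\sum_{j=1}^J|z_j\xi_N^j|^2\ge\frac{cJ}{N^2}.\tag{3.17}$$

*Step 3. The data* (3.11) *satisfy* (1.2). For $m<n\le N$ we must show that $\Gamma_1+\Gamma_2\ge0$, where

$$\Gamma_1=\langle L_n\xi_n-L_m\xi_m,\xi_n-\xi_m\rangle-\tfrac12\|L_n\xi_n-L_m\xi_m\|^2,$$

$$\Gamma_2=(\varphi_m-\varphi_n)(y_n-y_m)-\tfrac12(\varphi_m-\varphi_n)^2.$$

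For $n\le n_0$ this follows from (3.10). So let $n>n_0$, and put $\ell=n-\max\{m,n_0\}$.

By induction, $0\le y_l\le A\lambda'(l+d)/((\kappa+1)N)$ for all $l$. By (3.9), it follows that $y_{l+1}-y_l\ge cA/N$ for all $l\ge M$. For large $N$, this gives $y_l\le y_{n_0}$ for $l\le n_0$, and hence $y_n-y_m\ge cA\ell/N$. Since $\varphi_m-\varphi_n=A\eta\ell/(NQ^2)$, we get

$$\Gamma_2\ge\frac{cA^2\ell^2}{N^2Q^2}.$$

It is therefore enough to prove

$$\Gamma_1\ge-\frac{M\ell^2}{N^2Q^2}\tag{3.18}$$

and then to fix $A$ sufficiently large.

Write $\Delta=\xi_n-\xi_m$. If $\{l,l'\}=\{m,n\}$, then $L_n\xi_n-L_m\xi_m=L_{l'}\Delta+E$ with $E=(L_n-L_m)\xi_l$. By (3.10),

$$\Gamma_1\ge Q^{-2}\|\Delta\|^2-\|E\|\|\Delta\|-\|E\|^2\ge-MQ^2\|E\|^2.$$

Thus (3.18) holds whenever

$$\|(L_n-L_m)\xi_l\|\le\frac{M\ell}{NQ^2}\quad\text{for }l=m\text{ or }l=n.\tag{3.19}$$

We distinguish four cases.

(i) *One of $m,n$ lies in the first tuning phase.* We always have $\|L_n-L_m\|\le M\ell/Q^2$, so (3.14) gives (3.19).

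(ii) *The index $m$ precedes that phase and $n$ follows it.* Then $\ell\ge Q^2/4$ and $L_m\xi_m=\xi_m/2$. Hence $L_n\xi_n-L_m\xi_m=\Delta/2+E'$, where $E'=(L_n-\frac12I)\xi_n$. By (3.15),

$$\Gamma_1\ge\tfrac14\|\Delta\|^2-\|E'\|\|\Delta\|-\|E'\|^2\ge-2\|E'\|^2\ge-MQ^2/N^2,$$

which gives (3.18).

(iii) *Both indices follow the first tuning phase, and either $\zeta_m=\zeta_n$ or one of them lies in a tuning phase.* In the latter event, let $l$ be that index. The off-diagonal part of $L_n-L_m$ has norm at most $M\ell P^{-4}$, and $|\zeta_n-\zeta_m|\le M\ell P^{-3}$. By (3.15) and (3.16), the left side of (3.19) is at most $M\ell Q/(P^4N)$. This suffices, since $Q^3\le P^4$.

(iv) *Both indices follow the first tuning phase, and* (iii) *does not apply.* Then a whole tuning phase lies between them, so $\ell\ge P^2$. Since $\|L_m\|,\|L_n\|\le M/P$, (3.15) gives $|\Gamma_1|\le MQ^2/(PN^2)$. This implies (3.18), since $Q^4\le P^5$.

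*Step 4. The fixed point.* With $A$ now fixed, put $q=(0,Y)$ and $Bq=0$. By (3.10),

$$\langle Bx_n,x_n-q\rangle-\tfrac12\|Bx_n\|^2\ge\varphi_n(Y-y_n-\varphi_n/2)-\sigma\|\xi_n\|-\sigma^2.$$

Here $\varphi_n\ge1/(2N)$, $\sigma\le M/N$ and $y_n,\|\xi_n\|\le M$. So the right side is nonnegative for a sufficiently large constant $Y$.

Lemma 2.1 now provides a $k$-strict pseudo-contractive mapping $T:H\to H$ that fixes $q$ and realizes (3.11). Since $1\le\|x_0-q\|\le M$ and $J\ge c\log N$, the theorem follows from (3.17). ∎

Rescaling the examples of Theorems 3.4(a) and 3.5 and combining them with Theorem 3.1 gives the exact order.

**Corollary 3.1.** *Fix $0\le k<a<b<1$, $\rho\in[0,1)$, $\theta\in[0,1]$, $K\ge1$, and $\kappa,d$ as in* (1.4). *Let $R_N$ be the supremum of $\|x_N-Tx_N\|$ over all instances of Algorithm* 3.1 *with $D\le1$, including all weights satisfying* (C3) *and* (C4). *Then, for all large $N$,*

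$$cN^{-1+\theta/2}\le R_N\le MN^{-1+\theta/2}\qquad\text{if }0<\theta\le1,$$

$$c\,\frac{\sqrt{\log N}}N\le R_N\le M\,\frac{\sqrt{\log N}}N\qquad\text{if }\theta=0.$$

*With $k=0$, this applies in particular to nonexpansive mappings.*

Apart from Theorem 3.4(b), the extremal mappings and weights depend on $N$. We do not know whether the condition on $\beta_n^2$ in (C4) can be dropped when $\theta<1/2$.

## References

[1] M. Bravo, R. Cominetti and M. Pavez-Signé, Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces, *Math. Program.,* 175 (2019), 241–262.

[2] F. E. Browder and W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.,* 20 (1967), 197–228.

[3] H. Cheval, U. Kohlenbach and L. Leuştean, On modified Halpern and Tikhonov–Mann iterations, *J. Optim. Theory Appl.,* 197 (2023), 233–251.

[4] N. Dumitru and L. Leuştean, Quantitative asymptotic regularity and $T$-asymptotic regularity for the inexact generalized Halpern iteration, arXiv:2603.17105 (2026).

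[5] G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, *SIAM J. Optim.,* 30 (2020), 1905–1921.

[6] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.,* 73 (1967), 957–961.

[7] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.,* 22 (1934), 77–108.

[8] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.,* 15 (2021), 405–418.

[9] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.,* 241 (2000), 46–55.

[10] J. von Neumann, Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes, *Math. Nachr.,* 4 (1951), 258–281.

[11] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. Mach. Learn. Res.,* 162 (2022), 17420–17457.

[12] E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, *SIAM J. Optim.,* 30 (2020), 2251–2271.

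[13] S. Sabach and S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.,* 27 (2017), 640–660.

[14] T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.,* 135 (2007), 99–106.

[15] Y. Yao, Y.-C. Liou and S. M. Kang, Iterative methods for k-strict pseudo-contractive mappings in Hilbert spaces, *An. Şt. Univ. Ovidius Constanţa,* 19(1) (2011), 313–330.
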